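# Noisy Optimization of Quasi-convex Functions in High Dimension: A Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random search needs about $1/\epsilon$ evaluations to reach the best $\epsilon$-fraction of a search space. For a Gaussian reference measure and a quasi-convex fitness function without plateaus, $\mathrm{polylog}(1/\epsilon)$ exact evaluations suffice in any dimension. We prove that noise destroys this speed-up. For every log-concave reference measure in dimension $D\ge\exp(C\ln^3(1/\epsilon))$, every algorithm needs $\Omega(\epsilon^{-1/2})$ win/loss evaluations on some monotone transformation of a convex function, even if successive quantiles of the fitness are easy to tell apart. For the Gaussian measure, we give an algorithm that matches this bound within $\mathrm{polylog}(D/\epsilon)$ factors. It requires inverse-polylogarithmic gaps between quantiles, and a target containing a ball of inverse-polylogarithmic radius at polylogarithmic distance from the origin. The hard functions can be chosen to satisfy both conditions.

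## 1 Introduction

A common way to make an evolutionary algorithm tolerate noise is to let a bandit or a race decide how often each point is evaluated [13]. Rolet and Teytaud [25] proved a convergence rate for such an algorithm on the sphere function with win/loss noise. They also identified the main danger: a race between nearly tied points is very expensive. Their remedy is to generate offspring that cannot all be tied. They asked for an analysis on wider families of functions, starting with increasing transformations of the sphere.

Behind this lies a general question. Suppose that the successive fitness levels of a unimodal problem are cheap to distinguish. Can offspring always be chosen so that noise costs no more than some resampling? We show that in high dimension the answer is no, by an exponential margin.

We measure progress by rank. A point is a success if at most a fraction $\epsilon$ of the search space is as good as it. This criterion, familiar from infinite-armed bandits [3], is invariant under increasing transformations of the fitness and has the same meaning in all dimensions.

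For noisy *convex* functions, [1, 4, 11, 19] give algorithms whose cost is polynomial in the dimension and in the inverse error on the fitness value, and [23, 19] give polynomial lower bounds. [9] studies noisy unimodal functions, and [12] studies monotone transformations of smooth strongly convex functions without noise. [26, 24] prove superpolynomial lower bounds when a convex function is perturbed adversarially. To our knowledge, no earlier result gives an exponential cost of unbiased noise for functions with convex sublevel sets and well-separated quantiles. Our results are the following:

- for every log-concave reference measure in dimension at least $\exp(C\ln^3(1/\epsilon))$, reaching rank $\epsilon$ takes $\Omega(\epsilon^{-1/2})$ noisy requests, even with well-separated quantiles (Theorem 1);
- for the Gaussian measure, the same functions are solved with $\mathrm{polylog}(1/\epsilon)$ exact requests (Proposition 1);
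- for the Gaussian measure, the exponent $1/2$ is attained on quasi-convex functions whose quantiles are well separated and whose target is not too thin (Theorem 2).

On this class, the best possible gain over random search is therefore quadratic, up to logarithmic factors.

Throughout, $L=\ln(1/\epsilon)$, and $\epsilon$ is smaller than a suitable absolute constant. The letters $c,C$ denote positive absolute constants. We write $\gamma$ for the standard Gaussian measure, $\Phi$ for the normal distribution function, and $\bar\Phi=1-\Phi$. A function is quasi-convex if its sublevel sets are convex. All functions are Borel.

Section 2 proves the lower bound and Section 3 gives the algorithm. Section 4 concludes, and Appendix A treats exact evaluations.

## 2 Lower bounds

The search space is $\mathbb R^D$ with a known probability measure $\mu$, such as the initial distribution of an estimation of distribution algorithm or the uniform measure on a box. The unknown fitness is $f:\mathbb R^D\to[0,1]$. We set $V(t)=\mu\{f\le t\}$ and call $V(f(x))$ the *rank* of $x$.

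**Algorithm 1.** Noisy optimization framework. *Opt* may be randomized.

> **for** $s=1,\dots,N$: *Opt* chooses $x_s$ from the past answers, and receives $1$ if $U_s\le f(x_s)$ and $0$ otherwise. The $U_s$ are independent and uniform in $[0,1]$.
>
> *Opt* outputs $x_{N+1}$. It *succeeds* if $V(f(x_{N+1}))\le\epsilon$.

A needle in a haystack is quasi-convex, so a lower bound is informative only if such functions are excluded. We use three hypotheses, with $0<\Delta\le1\le R$:

- $H_{cont}$: $V$ is continuous (there is no plateau).
- $H_{gap}(\Delta)$: $V(t-\Delta)\ge V(t)/2$ whenever $V(t)\ge\epsilon$ (halving the rank changes the fitness visibly).
- $H_{ball}(R)$: every sublevel set of measure at least $\epsilon/2$ contains a ball of radius $1/R$ whose center has norm at most $R$.

**Theorem 1.** *Let:*

- *$D\ge\exp(CL^3)$;*
- *$\mu$ be log-concave on $\mathbb R^D$, with mean $0$ and identity covariance;*
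- *$F:[0,1]\to[0,1]$ be continuous, strictly increasing, and $(1/\epsilon)$-Lipschitz on $[\epsilon,1]$.*

*Then there is a continuous nondecreasing $G$ such that, for every algorithm making $N$ requests, there is a convex $\varphi$ for which $f=G\circ\varphi$ satisfies:*

1. *$H_{cont}$, $H_{ball}(11\sqrt L)$, and $|V(F(q))-q|\le\epsilon^2$ for all $q\in[0,1]$;*
2. *the algorithm succeeds on $f$ with probability at most $7(N+1)\sqrt\epsilon$.*

This contrasts with the following fact, which is assembled from standard tools in Appendix A.

**Proposition 1 (Exact evaluations).** *Let $\mu=\gamma$, in any dimension. There is an algorithm using $L^C$ exact comparisons of fitness values that succeeds with probability at least $0.9$ on every quasi-convex $f$ satisfying $H_{cont}$.*

**Remarks:**

- Property 1 says that the distribution of fitness values is prescribed in advance, up to $\epsilon^2$. The algorithm may know $F$ and $G$.
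- Very little noise is needed. The proof also applies to additive Gaussian noise of standard deviation $\epsilon^4$ (see step 7).

**Examples.**

- After an affine change of coordinates, the theorem covers the uniform measure on any convex body.
- For $F(q)=1/\ln(e/q)$, the hard function satisfies $H_{gap}(1/(3L^2))$. Indeed, $V(F(q))\ge\epsilon$ implies $q\ge\epsilon-\epsilon^2$. Then $F(q)-F(0.6q)\ge1/(3L^2)$ and $V(F(0.6q))\ge0.6q-\epsilon^2\ge V(F(q))/2$.

**Proof of Theorem 1:**

A hidden vector $\theta$ points to the target. Inside a certain sphere, the slope towards $\theta$ is too small to detect. On the sphere it is detectable, but only at points that satisfy $m$ random constraints. Constraint $j$ is visible only when constraints $1,\dots,j-1$ hold, and any move large enough to repair it randomizes those earlier constraints again.

Each constraint is a random polytope of the kind introduced by Nazarov [18] and used for query lower bounds in [7]. Masking a target by a maximum is also used in [23], and flattening an interior region in [26, 24]. The new ingredient is the hierarchy of scales, analyzed in step 6.

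**1. Construction.** Let $\delta=\epsilon^8$, $\lambda=1/L$ and $m=\lfloor L^2/2\rfloor$. For $1\le j\le m+1$, put
$$t_j=\delta^{-4(m+1-j)},\qquad r_j=\delta^2/t_j,\qquad a_j=\delta^{2j}/t_1^2.$$
Let $\sigma=\delta a_{m+1}$ and $w=\delta\sigma$, so that $\ln(1/w)=O(L^3)$. Define $b$ by $\bar\Phi(b)=2\sqrt\epsilon$; then $b\le\sqrt L$.

We work in the coordinates $x=(1-2\sigma)X/\sqrt D$. By [15], $\mu$ satisfies $\mathrm{Var}(\psi)\le C\ln D\cdot\mathbb E\|\nabla\psi\|^2$ for smooth $\psi$. Hence $\mathrm{Var}\|X\|^2\le CD\ln D$ for $X\sim\mu$, and with probability at least $1-\delta$,
$$1-3\sigma\le\|x\|\le1-\sigma.\tag{1}$$

Draw independently $\theta\sim\gamma$ and finite Poisson processes $\Pi_1,\dots,\Pi_m$ on $\mathbb R^D$, where $\Pi_j$ has intensity $\lambda\gamma/\bar\Phi(t_j)$. For a unit vector $e$, define
$$u_j(e)=\max\Big\{0,\ \max_{g\in\Pi_j}t_j(\langle g,e\rangle-t_j)\Big\}\quad(j\le m),\qquad u_{m+1}(e)=b-\langle\theta,e\rangle.$$
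Writing $x=\|x\|e$, with $e$ arbitrary if $x=0$, set
$$\Psi(x)=\|x\|\Big(1+\max_{j\le m+1}a_ju_j(e)\Big)-1,\qquad \varphi(x)=\max\{\Psi(x),\ w(b-\langle\theta,x\rangle)\}.$$
Since $a_jt_j^2<1$, $\Psi$ is a finite maximum of functions $\alpha\|x\|+\langle y,x\rangle-1$ with $\alpha>0$. So $\varphi$ is convex, and almost surely all its level sets are Lebesgue-null.

Let $Q$ be the distribution function of $\varphi(x)$ when both the instance and $X\sim\mu$ are random. It is deterministic and continuous. We take $G=F\circ Q$.

**2. Half-space estimates.** The half-space $S_j(e)=\{g:\langle g,e\rangle\ge t_j\}$ has intensity $\lambda$. For $t\ge1$ we have $\Phi'(t)\le2t\bar\Phi(t)$. Therefore:

- each $u_j(e)$ has density at most $1$ on $(0,\infty)$;
- the part of $S_j(e)$ where $t_j(\langle g,e\rangle-t_j)>2\delta$ has intensity at least $\lambda(1-4\delta)$.

If $\|e-e'\|=r$, a point of $S_j(e)\cap S_j(e')$ satisfies $\langle g,e+e'\rangle\ge2t_j$, and $\|e+e'\|^2=4-r^2$. As $\exp(t^2/2)\bar\Phi(t)$ is decreasing,
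$$S_j(e)\cap S_j(e')\ \text{ has intensity at most }\ \lambda\exp(-t_j^2r^2/8).\tag{2}$$

**3. Property 1 holds with probability $1-O(\epsilon^2)$.** There are countably many maximal intervals on which $Q$ is constant. Almost surely each has a $\mu$-null preimage under $\varphi$, which gives $H_{cont}$.

The variable $V(F(q))=\mu\{Q\circ\varphi\le q\}$ has mean $q$. To bound its variance, take independent $X,X'\sim\mu$ with directions $e,e'$. By Eq. 1 and $\mathbb E\langle X,X'\rangle^2=D$, we have $|\langle e,e'\rangle|\le\delta$ with probability $1-O(\delta)$.

For such directions, the joint law of $(u_j(e))_j$ and $(u_j(e'))_j$ is within $O(\delta)$ of the product law in total variation. For $j\le m$ this follows from Eq. 2, and for $j=m+1$ we have two Gaussians of correlation at most $\delta$. The marginal laws do not depend on the directions, and $\varphi(x)$ is a function of $\|x\|$ and $(u_j(e))_j$. Hence $\mathrm{Var}\,V(F(q))=O(\delta)$. Chebyshev's inequality on a grid of mesh $\epsilon^2/2$, together with monotonicity, gives $\sup_q|V(F(q))-q|\le\epsilon^2$ except with probability $O(\delta\epsilon^{-6})$.

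Except with probability $\exp(-cD)$, all Poisson points have norm at most $2\sqrt D$, and $\sqrt D/2\le\|\theta\|\le2\sqrt D$. Consider the ball of center $(b+4\sqrt L)\theta/\|\theta\|^2$ and radius $1/\|\theta\|$. On it $\Psi\le-1/2$, so $\varphi\le-3w\sqrt L$. Since $\varphi<0$ implies $\|x\|<1$,
$$Q(-3w\sqrt L)\le\bar\Phi(3\sqrt L)\le\epsilon^2.$$
The ball thus lies in $\{f\le F(\epsilon^2)\}$, which has measure at most $2\epsilon^2$. In the original coordinates its radius is at least $1/2$ and its center has norm at most $11\sqrt L$. This gives $H_{ball}(11\sqrt L)$.

**4. The level $\varphi=0$.** If Eq. 1 holds, $u_1(e)=\dots=u_m(e)=0$ and $\langle\theta,e\rangle\ge b+\delta$, then $\varphi(x)\le0$. Thus
$$Q(0)\ge(1-\delta)\exp(-\lambda m)\,\bar\Phi(b+\delta)\ge1.5\,\epsilon.$$
On an instance with Property 1, success therefore requires $\varphi(x_{N+1})<0$.

We next show that the fitness is almost constant just above this level:
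$$G(3wb)-G(0)\le4\delta/\epsilon.\tag{3}$$

*Proof of Eq. 3:* Fix $x$ satisfying Eq. 1. The event $0<\varphi(x)\le3wb$ can occur in two ways.

- If $0<\Psi(x)\le3wb$, some $a_ju_j(e)$ lies in a fixed interval of positive numbers of length at most $4wb$. This has probability at most $\sum_j4wb/a_j\le\delta$.
- If $\Psi(x)\le0$, then $a_{m+1}u_{m+1}(e)\le4\sigma$ and $\langle\theta,x\rangle<b$. So $\langle\theta,e\rangle\in[b-4\delta,b+\delta]$, which has probability at most $2\delta$.

Adding the probability that Eq. 1 fails gives $Q(3wb)-Q(0)\le4\delta$. The Lipschitz bound on $F$ yields Eq. 3. □

**5. Reduction to dimension $n=N+1$.** We may assume $n\le\epsilon^{-1/2}$. Fix the random seed of the algorithm and count its output as a last request.

Let $v_1,\dots,v_n$ be obtained from the requests by Gram–Schmidt orthonormalization, with a fixed rule for choosing $v_s$ when $x_s$ is in the previous span. The vector $v_s$ is determined by the first $s-1$ answers. These depend on $\theta$ and the Poisson points only through their inner products with $v_1,\dots,v_{s-1}$. Given these products, the numbers of points and $U_1,\dots,U_{s-1}$, the products with $v_s$ are independent standard Gaussians.

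We may therefore draw all $n$ coordinates in advance. From now on the instance is the same construction in $\mathbb R^n$, with $G$ unchanged, and all requests lie in $\mathbb R^n$.

Let $\mathcal G$ be the event that $\|g\|^2\le t_j^2+1/\delta$ for all $j\le m$ and $g\in\Pi_j$. We use $P(\chi_n^2\ge y)\le(3y)^{n/2}\exp(-y/2)$ for $y\ge n$, and $1/\bar\Phi(t)\le6t\exp(t^2/2)$ for $t\ge1$. They give
$$P(\mathcal G^c)\le6mt_1(6t_1^2)^{n/2}\exp(-1/(2\delta))\le\delta.$$
On $\mathcal G$, we have $u_j\le1/\delta$ on the whole unit sphere for $j\le m$, and
$$u_j(e)>2\delta\ \text{ and }\ \|e-e'\|\le r_j\quad\Longrightarrow\quad u_j(e')>\delta.\tag{4}$$
To see Eq. 4, let $g$ attain $u_j(e)$. Its component orthogonal to $e$ has norm at most $\delta^{-1/2}$, and $\langle g,e\rangle\le2t_j$. Hence $t_j\langle g,e-e'\rangle\le t_j^2r_j^2+t_jr_j\delta^{-1/2}<\delta$.

**6. An ideal oracle.** On a request $x=\|x\|e$, the ideal oracle inspects the levels $j=1,\dots,m$ in order. At level $j$ it uncovers $\Pi_j\cap S_j(e)$, and it stops after the first level with $u_j(e)>\delta$. It then answers as if $\varphi(x)$ were
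$$\varphi_0(x)=\max\Big\{0,\ \|x\|\Big(1+\max_{j\text{ inspected}}a_ju_j(e)\Big)-1\Big\}.$$
Run the algorithm against this oracle. The run is independent of $\theta$.

Let $E_j$ be the set of requested directions with $u_i(e)\le\delta$ for all $i<j$. Let $n_j$ be the largest size of a subset of $E_j$ with pairwise distances greater than $r_j$. With $\pi=\lambda-\lambda^2$, we claim that for $j\le m$,
$$(1+\pi)\,\mathbb En_{j+1}\le\mathbb En_j+3n\delta.\tag{5}$$

*Proof of Eq. 5:* Call a direction of $E_j$ *fresh* if, when requested, it is farther than $r_{j+1}/(4n)$ from all earlier directions of $E_j$. Every direction of $E_j$ is then within $r_{j+1}/4$ of a fresh one. Call a fresh direction *blocked* if $u_j(e)>2\delta$. Let $k$ be the number of fresh directions and $k_b$ the number of blocked ones.

Given everything uncovered so far, $\Pi_j$ is still Poisson on the unexplored region. For a fresh $e$, Eq. 2 shows that the explored part of $S_j(e)$ has intensity at most $n\lambda\exp(-1/(8\delta^2))\le\lambda\delta$. By step 2, $e$ is blocked with conditional probability at least $1-\exp(-\lambda(1-5\delta))\ge\pi$. Therefore $\mathbb Ek_b\ge\pi\,\mathbb Ek$.

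Take a set $Y\subset E_{j+1}$ attaining $n_{j+1}$. The balls of radius $r_{j+1}/4$ around its points are disjoint, and each contains a fresh direction. Let $Y'$ consist of the points whose ball contains no unblocked fresh direction, and let $k'=\#Y'$. Then
$$n_{j+1}\le k-k_b+k'\qquad\text{and}\qquad n_{j+1}\le k.$$

On $\mathcal G$, each $y\in Y'$ is farther than $r_j$ from every fresh direction. For those outside its ball this is clear. For those inside, it follows from Eq. 4, because $u_j(y)\le\delta$. So the fresh directions and $Y'$ together form an $r_j$-separated subset of $E_j$, and $k+k'\le n_j$. On $\mathcal G$ we obtain
$$(1+\pi)n_{j+1}\le n_j-k_b+\pi k.$$
Off $\mathcal G$, this inequality fails by at most $3n$. Taking expectations proves Eq. 5. □

We have $n_1\le n$ and $m\ln(1+\pi)\ge m(\lambda-\frac32\lambda^2)\ge L/2-1$. Iterating Eq. 5 gives
$$P(E_{m+1}\ne\emptyset)\le2.72\,n\sqrt\epsilon+3nm\delta.\tag{6}$$

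**7. Comparison with the true oracle.** By independence, all directions of the ideal run satisfy $|\langle\theta,e\rangle|\le b$, except with probability $4n\sqrt\epsilon$. Assume this, together with $\mathcal G$ and $E_{m+1}=\emptyset$.

At each request the ideal oracle stops at a level $J$ with $a_Ju_J>\delta a_J$. For $J<i\le m+1$ we have $a_iu_i\le\delta a_J$. Hence $\varphi_0=\max\{0,\Psi\}$.

The term $w(b-\langle\theta,x\rangle)$ is nonnegative if $\|x\|\le1$, at most $3wb$ if $\|x\|\le2$, and at most $\Psi(x)$ if $\|x\|>2$. Also, $\Psi(x)>0$ if $\|x\|>1$. So at each request, either $\varphi=\varphi_0$ or both lie in $[0,3wb]$. In particular $\varphi\ge0$.

Use the same $U_s$ in both runs. By Eq. 3, the true run coincides with the ideal run except with an additional probability $4n\delta/\epsilon$. (For Gaussian noise of standard deviation $\epsilon^4$, a maximal coupling gives $4n\delta/\epsilon^5$.) With Eq. 6,
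$$P(\varphi(x_{N+1})<0)\le6.72\,n\sqrt\epsilon+O(\epsilon^2).$$
This bound also holds on average over the seed. By steps 3 and 4, some instance with Property 1 has success probability at most $7n\sqrt\epsilon$. □

## 3 Tightness: an algorithm attaining the square root

In this section $\mu=\gamma$, the dimension is arbitrary, and $\epsilon,\Delta,R$ are known. A request at $x$ may return any $[0,1]$-valued variable with mean $f(x)$, drawn with fresh randomness.

**Sketch of Algorithm 2.** The algorithm holds a point $x_0$ of fitness at most $\tau$ and looks for a noticeably better one. Write a Gaussian point as a coarse part $z$ plus a small perturbation. The probability of an improvement is at least of order $\epsilon$, and it roughly factors into the probability of a good $z$ and the probability of a good perturbation. One factor is then at least about $\sqrt\epsilon$.

- If it is the first, we sample from a slightly shrunken Gaussian. By convexity, shrinking removes the need for a good perturbation.
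- If it is the second, about $\epsilon^{-1/2}$ perturbations suffice to assess a given $z$. A random walk then finds a good $z$ with few assessments.

**Related works.** The walk is the proximal sampler of [17, 8], and our bound on its rejections adapts an argument of [16]. Passing through nested sets is classical in volume computation [10] and rare-event simulation [2]. The dichotomy above is what avoids a polynomial dependence on $D$.

Set $W=DR/(\epsilon\Delta)$, $\ell=\lceil\ln W\rceil$, and
$$\kappa=\frac1{RL},\quad v=\kappa^4,\quad\alpha=\sqrt{1-v},\quad\omega=v\ell^{-15},\quad\beta=\sqrt{1-\omega},\quad\eta=\omega\ell^{-10}.$$
Each occurrence of $\xi$ is a new draw from $\gamma$. To *estimate $f$ with accuracy $a$* is to average $\lceil\ell^2/a^2\rceil$ answers.

**Algorithm 2.** Noisy quasi-convex optimization.

> Start with $\tau=1$ and $x_0=0$. Repeat:
>
> 1. Generate $\lceil\ell^3/\sqrt\epsilon\rceil$ offspring $(1-\kappa)\alpha\xi$.
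> 2. For each $p\in\{\frac12,\frac14,\dots\}$ with $p>\sqrt\epsilon$, call Algorithm 3 independently $\ell^3$ times. For each point $z$ returned, add $\lceil\ell^2/p\rceil$ offspring $\alpha z+\sqrt v\,\xi$.
> 3. Discard offspring of norm greater than $W$. Estimate $f$ at the others with accuracy $\Delta/8$.
> 4. If some estimate is at most $\tau-3\Delta/8$, replace $x_0$ by that offspring and $\tau$ by $\tau-\Delta/4$. Otherwise output $x_0$.

**Algorithm 3.** Search for a coarse part, given $x_0,\tau,p$.

> Let $I=1+\lceil6L\ell^2\rceil$, $T=\lceil\ell^2/\omega\rceil$ and $s_i=e^{2\ell^2}(1-\frac1{2L})^{i-1}$. Draw $u$ uniformly in $[\frac12,\frac32]$, and draw $z\sim\gamma$.
>
> **for** $i=0,\dots,I-1$: make rounds of $T$ moves, until $\mathrm{Test}_{i+1}(z)$ accepts at the end of a round. A move sets $y=\beta z+\sqrt\omega\,\xi$ and then redraws $z=\beta y+\sqrt\omega\,\xi$ until $\mathrm{Test}_i(z)$ accepts.
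>
> Return $z$. Abort if some phase $i$ needs more than $\ell^2$ rounds, or if the call needs more than $\ell^{10}/\omega$ tests.
>
> $\mathrm{Test}_0$ always accepts. For $i\ge1$, $\mathrm{Test}_i(z)$ draws $\lceil\ell^2/(p\eta^2)\rceil$ points $x=\alpha z+\sqrt v\,\xi$, and estimates $f$ at each $x_0+\frac{x-x_0}{1+s_i}$ with accuracy $\eta\Delta/8$. It accepts if a fraction at least $pe^{-u+\eta/2}$ of the estimates are at most $\tau+(u-\eta/2)\Delta/4$.

**Theorem 2 (Quadratic gain over random search).** *Let $\mu=\gamma$, and let $f:\mathbb R^D\to[0,1]$ be quasi-convex and satisfy $H_{gap}(\Delta)$ and $H_{ball}(R)$. Then Algorithm 2 has these properties:*

- ***Consistency:*** *it succeeds with probability at least $1-\epsilon$;*
- ***Rate:*** *it makes at most $(R\ell/\Delta)^C\,\epsilon^{-1/2}$ requests.*

**Remark: the two bounds match.** Take $\mu=\gamma$, $\Delta=1/(3L^2)$, $R=11\sqrt L$ and $D\ge\exp(CL^3)$. On quasi-convex functions satisfying the three hypotheses, the minimax number of noisy requests for success probability $0.9$ lies between $c\,\epsilon^{-1/2}$ and $(\ln D)^C\epsilon^{-1/2}$. With exact evaluations it is at most $L^C$.

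**Proof of Theorem 2:**

There are at most $4/\Delta+1$ iterations. Multiplying the sample sizes and caps in the two algorithms gives the rate.

Call a probability *negligible* if it is at most $e^{-c\ell^2}$. A union of $W^{O(1)}$ negligible events is negligible. By Hoeffding's inequality, all estimates have their stated accuracy except with negligible probability.

We use two Gaussian facts. First, for any set $S$ and vector $y$, the Neyman–Pearson lemma gives
$$\Phi^{-1}(\gamma(S+y))\ge\Phi^{-1}(\gamma(S))-\|y\|.\tag{7}$$
Second, $\Phi^{-1}(\epsilon^2)\ge-2\sqrt L$, and
$$(\ln\Phi)'\le3\sqrt L\quad\text{on }[-2\sqrt L-1,\infty).\tag{8}$$

Let $\varrho=e^{-\ell^2}$. Until the last part of the proof, we consider one iteration that starts with $V(\tau)\ge\epsilon$ and with the invariant
$$\|x_0\|\le W,\qquad f\le\tau\ \text{ on the ball of center }x_0\text{ and radius }\varrho.\tag{9}$$
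Put $K'=\{f\le\tau-\Delta/2\}$, and $K^u=\{f\le\tau+u\Delta/4\}$ for $0\le u\le2$. By $H_{gap}$,
$$\gamma(K')\ge\gamma(K^2)/2\ge\epsilon/2.$$
We will show that some offspring lies in $K'$. For a set $S$, let $h_S(z)=P(\alpha z+\sqrt v\,\xi\in S)$, so that $\int h_S\,d\gamma=\gamma(S)$.

Let $k_0=\lceil\log_2(4/\epsilon)\rceil\le2L$. Pointwise,
$$h_{K'}\le\epsilon/4+\sum_{k=1}^{k_0}2^{1-k}\,\mathbf 1\{h_{K'}\ge2^{-k}\}.$$
Integrating, we find $p\in\{\frac12,\frac14,\dots\}$ with $p\ge\epsilon/8$ such that $B=\{h_{K'}\ge p\}$ satisfies
$$p\,\gamma(B)\ge\frac{\gamma(K')}{8L}.\tag{10}$$
In particular $\gamma(B)\ge\epsilon^2$. We fix this $p$.

**Lemma 1 (Shrinking handles small $p$).** *If $p\le\sqrt\epsilon$, then $P((1-\kappa)\alpha\xi\in K')\ge\sqrt\epsilon/(32L)$.*

**Proof of Lemma 1:** Separation by a half-space gives $h_{K'}(z)\le\exp(-\mathrm{dist}(\alpha z,K')^2/(2v))$. For $z\in B$, it follows that $\mathrm{dist}(\alpha z,K')<\kappa/R$. Write $\alpha z=y+d$ with $y\in K'$ and $\|d\|\le\kappa/R$.

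Let $o$ be the center of the ball that $H_{ball}$ provides in $K'$. By convexity,
$$(1-\kappa)\alpha z+\kappa o=(1-\kappa)y+\kappa\Big(o+\frac{1-\kappa}\kappa d\Big)\in K'.$$
The offspring is thus in $K'$ whenever $\xi\in B+\kappa o/((1-\kappa)\alpha)$. This shift has norm at most $2/L$, so by Eqs. 7 and 8 the event has probability at least $\gamma(B)/2$. Eq. 10 gives $\gamma(B)\ge\sqrt\epsilon/(16L)$. □

Assume now that $p>\sqrt\epsilon$. For $s\ge0$ and $0\le u\le2$, define
$$K(s,u)=x_0+(1+s)(K^u-x_0),\qquad A(s,u)=\{z:h_{K(s,u)}(z)\ge pe^{-u}\}.$$
The sets $A(s,u)$ contain $B$ and increase with both $s$ and $u$. Write $A_0=\mathbb R^D$ and $A_i=A(s_i,u)$ for $i\ge1$.

**Lemma 2 (The nested sets).** *For every $u$, the sets $A_i$ are convex, $\gamma(A_{i+1})\ge\gamma(A_i)/e$, and $\gamma(A_I)\le240L\,\gamma(B)$.*

**Proof of Lemma 2:** Marginals of log-concave functions are log-concave [22]. The set $\{(x,s):x\in K(s,u)\}$ is convex, so $h_{K(s,u)}(z)$ is log-concave in $(z,s)$. Hence $\{(z,s):z\in A(s,u)\}$ is convex, and $\psi(s)=\ln\gamma(A(s,u))$ is concave. As $-2L\le\psi\le0$,
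$$\psi(s_{i+1})\ge\Big(1-\frac1{2L}\Big)\psi(s_i)+\frac{\psi(0)}{2L}\ge\psi(s_i)-1.$$
By Eq. 9, $K(s_1,u)$ contains the centered ball of radius $2\sqrt D$, whose measure is at least $3/4$. Since $p\le1/2$, this gives $\gamma(A_1)\ge1/2$.

Finally, $s_I\le e^{-\ell^2}$. The law of $x_0+(\xi-x_0)/(1+s_I)$ is therefore within $Cs_I(W+\sqrt D)\le\epsilon$ of $\gamma$ in total variation. So $\gamma(K(s_I,u))\le\gamma(K^2)+\epsilon\le4\gamma(K')$. Markov's inequality gives $\gamma(A_I)\le4e^2\gamma(K')/p$, and Eq. 10 concludes. □

Let $\gamma_i$ be $\gamma$ conditioned on $A_i$. The *ideal run* of Algorithm 3 replaces $\mathrm{Test}_i$ by exact membership in $A_i$, and has no cap on the number of tests.

**Lemma 3 (The ideal run).** *For every $u$, if phase $i$ of the ideal run starts from $\gamma_i$, its moves preserve $\gamma_i$. The law of its result is within negligible total variation of $\gamma_{i+1}$.*

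**Proof of Lemma 3:** Let $Z\sim\gamma_i$ and $Y=\beta Z+\sqrt\omega\,\xi$. A move draws $Y$ given $Z$ and then $Z$ given $Y$. Its kernel $\mathcal P$ is thus reversible for $\gamma_i$.

For bounded $\phi$, let $g(z)=\mathbb E[\phi(Y)\mid Z=z]$. Then $\nabla g=(\beta/\sqrt\omega)\,\mathbb E[\phi(Y)\xi\mid Z]$, where $\xi$ is the draw defining $Y$. Bessel's inequality gives
$$\mathrm{Var}(\phi(Y)\mid Z)\ge(\omega/\beta^2)\|\nabla g(Z)\|^2.$$
A standard Gaussian conditioned on a convex set satisfies $\mathrm{Var}\,g\le\mathbb E\|\nabla g\|^2$ [6]. Hence
$$\mathrm{Var}\,\phi(Y)\ge(1+\omega/\beta^2)\,\mathrm{Var}\,g(Z)=\beta^{-2}\,\mathrm{Var}\,g(Z).$$
Now $\mathcal P$ is the product of the operator $\phi\mapsto g$ with its adjoint. It therefore has norm at most $1-\omega$ on mean-zero functions of $L^2(\gamma_i)$.

Let $g_r$ be the density, with respect to $\gamma_i$, of the position at the end of round $r$ on the event that this round is reached. Then $g_1=1$ and $g_{r+1}=\mathcal P^T(g_r\mathbf 1_{A_{i+1}^c})$. So $0\le g_r\le1$, and $g_r$ is within $e^{-\ell^2}$ in $L^2$ of its mean $c_r$.

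By Lemma 2, $c_{r+1}\le(1-1/e)c_r+e^{-\ell^2}$, so aborting has negligible probability. The result of the phase has density $\mathbf 1_{A_{i+1}}\sum_{r\le\ell^2}g_r$, which is within $\ell^2e^{-\ell^2}$ in $L^1$ of a multiple of $\mathbf 1_{A_{i+1}}$. □

The random threshold $u$ ensures that near ties rarely affect the true run.

**Proposition 2 (Consistency of Algorithm 3).** *The true and ideal runs can be coupled so that they agree with probability $1-O(\ell^{-2})$.*

**Proof of Proposition 2:** By Lemma 3 we may assume, at negligible cost, that each ideal phase starts from $\gamma_i$. Extend each phase to its full $\ell^2T$ moves. It is then a stationary chain, and there are $O(\ell^7/\omega)$ moves in total.

For $i\ge1$, the function $\psi_i(u)=\ln\gamma(A(s_i,u))$ is nondecreasing with values in $[-2L,0]$. For $|a|\le1/2$, integration over $u$ gives
$$\mathbb E_u\sum_{i=1}^I|\psi_i(u+a)-\psi_i(u)|\le2LI|a|=O(\ell^4|a|).\tag{11}$$

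(i) *The tests agree.* If the estimates are accurate, $\mathrm{Test}_i$ counts every $x\in K(s_i,u-\eta)$ and no $x\notin K(s_i,u)$. By Chernoff's bound, up to negligible probability, it accepts any given $z\in A(s_i,u-\eta)$ and rejects any given $z\notin A_i$.

A disagreement thus requires a state of phase $i$ or $i-1$ to lie in $A_i\setminus A(s_i,u-\eta)$. For each state this has probability at most $\psi_i(u)-\psi_i(u-\eta)$. By Eq. 11, the total probability is $O(\ell^2T\cdot\ell^4\eta)=O(\ell^{-2})$.

(ii) *The cap on tests is not reached.* A move of phase $0$ uses one test. For $i\ge1$, let $A_i^+=A(s_i,u+\ell^{-6})$. By Eq. 11, with probability $1-O(\ell^{-2})$ we have $\gamma(A_i^+)\le e\gamma(A_i)$ for all $i$. Fix such a $u$.

In a move of phase $i$, let $\chi(y)$ be the probability that one redraw is accepted. The point $y$ has density $\chi/\gamma(A_i)$ with respect to $\gamma$. Therefore
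$$\mathbb E\big[\text{number of redraws}\cdot\mathbf 1\{y\in A_i^+\}\big]=\gamma(A_i^+)/\gamma(A_i)\le e.\tag{12}$$

It remains to bound $P(y\notin A_i^+)$. We may assume $\gamma(K(s_i,u))<1$, since otherwise $A_i^+=\mathbb R^D$. By Eq. 7, $g=\Phi^{-1}\circ h_{K(s_i,u)}$ is $v^{-1/2}$-Lipschitz. By Eq. 8, if $z\in A_i$ and $y\notin A_i^+$, then
$$g(z)-g(y)\ge\ell^{-6}/(3\sqrt L).$$

When $z\sim\gamma$, the pair $(z,y)$ has the law of $\sqrt{(1+\beta)/2}\,Z_1\pm\sqrt{(1-\beta)/2}\,Z_2$, with $Z_1,Z_2$ independent standard Gaussians. Given $Z_1$, the difference $g(z)-g(y)$ is an odd, $\sqrt{2\omega/v}$-Lipschitz function of $Z_2$. By Gaussian concentration, the last display has probability at most $e^{-\ell^2/36}$. Conditioning on $z\in A_i$ multiplies this by at most $\epsilon^{-2}$, so it remains negligible.

By Eq. 12 and Markov's inequality, the cap $\ell^{10}/\omega$ is therefore exceeded with probability $O(\ell^{-3})$. □

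We can now finish the proof. If $p\le\sqrt\epsilon$, Lemma 1 shows that step 1 of Algorithm 2 produces an offspring in $K'$, except with negligible probability.

If $p>\sqrt\epsilon$, Lemmas 2 and 3 show that the ideal run returns $z\in B$ with probability at least $1/(240L)$, up to a negligible term. One of the $\lceil\ell^2/p\rceil$ resulting offspring then lies in $K'$, except with negligible probability. By Proposition 2, a true call produces such an offspring with probability at least $1/(300\ell)$. So all $\ell^3$ calls fail with negligible probability.

Discarding offspring of large norm does not affect these bounds. Indeed $\gamma\{\|x\|>W\}\le e^{-W^2/8}$, and the offspring of an ideal run have density at most $\epsilon^{-2}$ with respect to $\gamma$, up to a negligible error. An offspring in $K'$ passes step 4, so the algorithm does not stop at this iteration.

It remains to propagate Eq. 9, which holds initially. An accepted offspring lies in the convex set $S=\{f\le\tau-\Delta/4\}$. The set $S$ contains the ball of radius $\varrho$ around $x$ as soon as it contains the $2D$ points obtained by moving one coordinate of $x$ by $\pm\varrho\sqrt D$. Given the past, each offspring is a spherical Gaussian of variance at least $v$, and $S$ meets each line in an interval. So an offspring lies in $S$ without this ball with probability at most $D^{3/2}\varrho/\sqrt v$, which is negligible.

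Except with negligible probability, the algorithm therefore stops only when $V(\tau)<\epsilon$, and its output satisfies $f(x_0)\le\tau$. □

## 4 Conclusion

On the sphere function, [25] avoids expensive races by controlling the offspring. For monotone transformations of general convex functions in high dimension, no choice of offspring can preserve the noise-free rate. In our construction the exact values at interior points reveal the hidden direction, but these values are nearly tied, and the points at which the direction can be measured are hard to find. Convexity of the sublevel sets still helps. For the Gaussian measure, under $H_{gap}$ and $H_{ball}$ with polylogarithmic parameters, it reduces the cost of random search to its square root up to logarithmic factors, and in high dimension no further.

**Further work.** The upper bound is proved only for the Gaussian measure, and it is polynomial in $R$ with an exponent that we have not optimized. We do not know whether $1/2$ remains the right exponent for other log-concave measures, or for very thin targets.

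The lower bound uses very steep functions and a dimension quasi-polynomial in $1/\epsilon$. In terms of $D$, it gives $\exp(c(\ln D)^{1/3})$ requests on problems where $L$, $R$ and $1/\Delta$ are polylogarithmic in $D$. Whether such problems can require a fixed power of $D$ is open.

## A Proof of Proposition 1

We combine a random embedding, as in [27], with pure adaptive search [21] implemented by random walks, as in [5]. We use two known results.

- **Hypercontractivity** [20]. Two standard Gaussian vectors with coordinatewise correlation $\rho$ both lie in a set of measure $\epsilon$ with probability at most $\epsilon^{2/(1+|\rho|)}$.
- **Sampling** [10, 14]. Suppose that a convex subset of the unit ball of $\mathbb R^k$ contains a known ball of radius $r$. It can be sampled uniformly, within total variation $\zeta$, with $\mathrm{poly}(k,\ln(1/r),1/\zeta)$ membership queries.

By $H_{cont}$, there is a sublevel set $K=\{f\le t_*\}$ of measure exactly $\epsilon$. Let $k=\lceil CL^2\rceil$ and let $\Gamma$ be a $D\times k$ standard Gaussian matrix. Let $Y$ be the fraction of the unit sphere of $\mathbb R^k$ that $\Gamma$ maps into the interior of $K$. Then $\mathbb EY=\epsilon$. If $\rho$ is the inner product of two independent uniform unit vectors,
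$$\mathbb EY^2\le\epsilon^2\,\mathbb Ee^{2L|\rho|}\le1.01\,\epsilon^2.$$
So $Y\ge\epsilon/2$ with probability at least $0.96$. Assume this from now on.

A slab of width $d$ has spherical measure at most $Cd\sqrt k$. The convex set $S_*=\{y:\|y\|\le1,\ \Gamma y\in K\}$ thus has width at least $c\epsilon/\sqrt k$ in every direction, and it contains a ball of radius $r=c\epsilon k^{-3/2}$.

For $t>t_*$, $H_{cont}$ implies that $\{f=t\}$ lies in the boundary of the convex set $\{f<t\}$. The range of $\Gamma$ meets the interior of this set, so $\{f\circ\Gamma=t\}$ is null in $\mathbb R^k$.

Let $S_0$ be the unit ball. At round $i$, draw two uniform points of $S_i$. Call the worse one $y_i$ and the better one $y_i'$, and set
$$S_{i+1}=\{y\in S_0:f(\Gamma y)\le f(\Gamma y_i)\}.$$
A membership query for this set costs one comparison. As long as $\Gamma y_i\notin K$, we have $S_{i+1}\supset S_*$, the point $y_i'$ is uniform in $S_{i+1}$, and the volume ratio of $S_{i+1}$ to $S_i$ is the larger of two uniform ranks, whose mean is $2/3$. The probability of not reaching $K$ in $n$ rounds is therefore at most $(2/3)^nr^{-k}$. This is at most $0.01$ for some $n=O(k\ln(1/r))$.

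To implement the sampling, let $\zeta=1/(100kn)$. Shrink $S_{i+1}$ by the factor $1-\zeta$ towards the center of the ball in $S_*$. The point $y_i'$ lies in the shrunken set with probability at least $1-k\zeta$. In that case the ball of radius $\zeta r$ around $y_i'$ lies in $S_{i+1}$, as the sampler requires.

We run the sampler with error $\zeta$, cap its number of queries, and output the best $\Gamma y_i$. The total failure probability is below $0.1$, and the number of comparisons is polynomial in $L$. □

## References

1. A. Agarwal, D. Foster, D. Hsu, S. Kakade, and A. Rakhlin. Stochastic convex optimization with bandit feedback. *SIAM J. Optimization*, 23(1), 2013.
2. S.-K. Au and J. Beck. Estimation of small failure probabilities in high dimensions by subset simulation. *Probabilistic Engineering Mechanics*, 16(4), 2001.
3. M. Aziz, J. Anderton, E. Kaufmann, and J. Aslam. Pure exploration in infinitely-armed bandit models with fixed-confidence. In *ALT*, 2018.
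4. A. Belloni, T. Liang, H. Narayanan, and A. Rakhlin. Escaping the local minima via simulated annealing: optimization of approximately convex functions. In *COLT*, 2015.
5. D. Bertsimas and S. Vempala. Solving convex programs by random walks. *J. ACM*, 51(4), 2004.
6. H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Functional Analysis*, 22(4), 1976.
7. X. Chen, A. De, S. Nadimpalli, R. Servedio, and E. Waingarten. Lower bounds for convexity testing. In *SODA*, 2025.
8. Y. Chen, S. Chewi, A. Salim, and A. Wibisono. Improved analysis for a proximal algorithm for sampling. In *COLT*, 2022.
9. A. Cutkosky, A. Das, W. Kong, et al. Blackbox optimization of unimodal functions. In *UAI*, 2023.
10. M. Dyer, A. Frieze, and R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *J. ACM*, 38(1), 1991.
11. H. Fokkema, D. van der Hoeven, T. Lattimore, and J. Mayo. Online Newton method for bandit convex optimisation. In *COLT*, 2024.
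12. D. Golovin, J. Karro, G. Kochanski, C. Lee, X. Song, and Q. Zhang. Gradientless descent: high-dimensional zeroth-order optimization. arXiv:1911.06317.
13. V. Heidrich-Meisner and C. Igel. Hoeffding and Bernstein races for selecting policies in evolutionary direct policy search. In *ICML*, 2009.
14. R. Kannan, L. Lovász, and M. Simonovits. Random walks and an $O^*(n^5)$ volume algorithm for convex bodies. *Random Structures and Algorithms*, 11(1), 1997.
15. B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023. Theorem 1.2.
16. Y. Kook, S. Vempala, and M. Zhang. In-and-Out: algorithmic diffusion for sampling convex bodies. In *NeurIPS*, 2024.
17. Y. T. Lee, R. Shen, and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. In *COLT*, 2021.
18. F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, 2003.
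19. M. Obozov, D. Dvinskikh, and A. Gasnikov. Stochastic convex optimization with one-point feedback: breaking the cubic barrier on every convex body. arXiv:2612.49284.
20. R. O'Donnell. *Analysis of Boolean Functions*, Chapter 11. Cambridge University Press, 2014.
21. N. Patel, R. Smith, and Z. Zabinsky. Pure adaptive search in Monte Carlo optimization. *Mathematical Programming*, 43, 1989.
22. A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34, 1973.
23. N. Rajaraman and Y. Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652.
24. A. Risteski and Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. In *NIPS*, 2016.
25. P. Rolet and O. Teytaud. Bandit-based estimation of distribution algorithms for noisy optimization: rigorous runtime analysis. In *LION 4*, 2010.
26. Y. Singer and J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. In *NIPS*, 2015.
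27. Z. Wang, F. Hutter, M. Zoghi, D. Matheson, and N. de Freitas. Bayesian optimization in a billion dimensions via random embeddings. *J. Artificial Intelligence Research*, 55, 2016.
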